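# The Testable Implications of Discrete Causal Graphs with Feedback, up to Recoding

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the observational and experimental distributions of feedback systems with finite variables, independent disturbances and unique solutions on a prescribed set of loops, up to lossless recoding of each variable and an arbitrarily small error. They are exactly the distributions that factor along the graph into weights whose total is at most one at each variable and on each prescribed loop. The only further obstruction to realizing given weights without error is a Dehn invariant.

## 1 INTRODUCTION

For an acyclic graph with independent disturbances, $d$-separation exhausts what the graph says about observations. A distribution that obeys the $d$-separations is a product of conditional probability tables, and every such product is generated by structural equations [Lauritzen et al., 1990, Druzdzel and Simon, 1993].

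For discrete systems with feedback, work has concentrated on necessary conditions. Pearl and Dechter (1996) argued, by counting solutions, that $d$-separation stays valid when the equations have a unique solution. Neal (2000) showed that a stronger hypothesis is needed, and Forré and Mooij (2017) proved that uniqueness on every ancestral set suffices. The work closest to ours is that of Ferradini et al. (2025). They show that the distribution is the product of the tables of the individual mechanisms precisely when the number of solutions is one *on average*, which is strictly weaker than uniqueness.

A converse is harder, because equations chosen independently of one another must have exactly one solution in every combination. Poole and Crowley (2013) show how restrictive independent disturbances can be, and turn to Markov chains instead. Others work directly with tables or potentials [Schmidt and Murphy, 2009, Itani et al., 2010].

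We prove a converse for every directed graph and every finite collection of experiments in which the assumed uniqueness guarantees an outcome. Up to recoding and an arbitrarily small error, the data come from a finite feedback system if and only if they have a *subnormalized* factorization. This yields inequality constraints that $d$-separation misses, already in the four-variable example of Pearl and Dechter. It also shows that, in this sense, no further constraints remain to be found.

## 2 CAUSAL THEORIES WITH FEEDBACK: A REVIEW

### 2.1 THEORIES AND LOOPS

Let $G$ be a directed graph on $V=\{1,\dots,n\}$ with no arrow from a node to itself. Node $i$ carries a variable $X_i$ with a finite domain. We write $PA_i$ for its parents, $pa_i$ for their values, and $F_i=\{i\}\cup PA_i$ for its family. The *parents of a set* $S$ are the nodes outside $S$ with a child in $S$. A set without parents is *ancestral*. A *setting* for $S$ is an assignment $c$ of values to $V\setminus S$.

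**Definition 1** *A theory $T$ on $G$ consists of mutually independent disturbances $U_1,\dots,U_n$ and equations*

$$x_i=f_i(pa_i,u_i),\qquad i\in V. \tag{1}$$

*It is solvable on $S$ at the setting $c$ if the equations indexed by $S$ have exactly one solution $x_S$ for every value of the disturbances. It is solvable on $S$ if this holds at every setting. The distribution of the solution is written $P_T(x_S\mid do(c))$.*

A disturbance matters only through the function $f_i(\cdot,u_i)$ that it selects. We therefore take each $U_i$ to have finitely many values, all of positive probability.

**Definition 2** *A loop is a set of two or more nodes that induces a strongly connected subgraph. Given a set $\mathcal L$ of loops, an $\mathcal L$-theory is a theory solvable on each member of $\mathcal L$. A set $S$ is admissible if every strong component of the subgraph on $S$ is a single node or belongs to $\mathcal L$.*

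An $\mathcal L$-theory is solvable on every admissible set, since the components can be solved in topological order. Two choices of $\mathcal L$ are standard.

- If $\mathcal L$ contains all loops, every intervention has a unique outcome. These are the models of Halpern (2000) with unique solutions, called *simple* by Bongers et al. (2021).
- If $\mathcal L$ consists of the maximal loops, every ancestral set is admissible and $d$-separation is valid. For strongly connected $G$, these are exactly the finite theories with independent disturbances that Pearl and Dechter consider.

### 2.2 THE PRODUCT FORMULA

The *table* of node $i$ is $k_i(x_i\mid pa_i)=\Pr[f_i(pa_i,U_i)=x_i]$. On a loop it generally differs from the observed conditional probability of $x_i$ given $pa_i$.

**Theorem 1** (see [Ferradini et al., 2025]) *If $T$ is solvable on $S$, then*

$$P_T(x_S\mid do(c))=\prod_{i\in S}k_i(x_i\mid pa_i). \tag{2}$$

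Indeed, $x_S$ is the solution exactly when it satisfies each equation, and these events are independent. Here and below, parents outside $S$ take their values from $c$.

## 3 THE MAIN RESULTS

Fix $G$, $\mathcal L$ and finite sets $D_i$ of recorded values. An *experiment* is a triple $(S,c,Q)$, where $S$ is an admissible set of variables left free, $c$ is a setting, and $Q$ is a distribution of $x_S$. Passive observation is the case $S=V$. By *data* we mean a finite list of experiments.

A causal graph says nothing about the sizes of the domains. Accordingly, $d$-separation is unaffected if we add unused values to a variable, or split a value into several by a private coin toss. We look for all constraints that share this invariance and survive small errors.

**Definition 3** (encoding) *An encoding into a theory $T$ assigns to each $i$ and each $a\in D_i$ a distribution $s_i(\cdot\mid a)$ on the domain of node $i$ in $T$, with disjoint supports for distinct $a$. The elements of the support are the codes of $a$. The domain may also contain values that are not codes.*

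**Definition 4** (compatibility) *A theory with an encoding reproduces $(S,c,Q)$ within $\varepsilon$ if*

$$\sum_y\ \prod_{i\notin S}s_i(y_i\mid c_i)\ \Big|P_T(y_S\mid do(y_{V\setminus S}))-\sum_{x_S}Q(x_S)\prod_{i\in S}s_i(y_i\mid x_i)\Big|\le\varepsilon. \tag{3}$$

*Data are compatible with $(G,\mathcal L)$ if, for every $\varepsilon>0$, a single $\mathcal L$-theory with a single encoding reproduces all the experiments within $\varepsilon$.*

Eq. (3) concerns the entire state of $T$. It requires the codes to be nearly independent given the values they encode, so dependencies cannot be hidden in unrecorded detail.

**Definition 5** (subnormalized weights) *Weights are nonnegative functions $g_i(x_i\mid pa_i)$ of the recorded values. Put*

$$Z_S(c)=\sum_{x_S}\prod_{i\in S}g_i(x_i\mid pa_i). \tag{4}$$

*The weights are subnormalized if $Z_S(c)\le1$ at every setting, whenever $S$ is a single node or a member of $\mathcal L$.*

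**Theorem 2** *For every $G$ and $\mathcal L$, data are compatible with $(G,\mathcal L)$ if and only if there are subnormalized weights such that every experiment $(S,c,Q)$ satisfies*

$$Q(x_S)=\prod_{i\in S}g_i(x_i\mid pa_i). \tag{5}$$

*If the weights are rational, the data can be reproduced with no error.*

Theorem 2 does not assume positivity. When the data are positive, its criterion is a convex feasibility problem. Set to zero the weights that occur in no experiment, and take logarithms of the others. Eq. (5) becomes linear and the bounds on (4) become convex.

For observations on an acyclic graph, the criterion is the Bayesian network factorization: raise the weights to tables, and note that both products sum to one. If all loops are in $\mathcal L$ and all experiments are performed, the bounds follow from Eq. (5), so the product formula is the only constraint.

For observations on a cyclic graph the weights can be eliminated. Call distributions $\mu_i$ of $x_{F_i}$, for $i$ in a set $C$, *locally consistent* if any two have the same marginal on $F_i\cap F_j$.

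**Theorem 3** *Let $\mathcal L$ consist of the maximal loops. A strictly positive observational distribution $P$ is compatible with $(G,\mathcal L)$ if and only if:*

*(i) $P(x)=\prod_C P(x_C\mid pa_C)$ over the strong components $C$, and $P(x_C\mid pa_C)=\prod_{i\in C}\phi_i(x_i,pa_i)$ for some positive functions $\phi_i$;*

*(ii) for every $C\in\mathcal L$ and all locally consistent $(\mu_i)_{i\in C}$,*

$$\sum_{i\in C}\Big(E_{\mu_i}\log\phi_i+H_{\mu_i}(X_i\mid PA_i)\Big)\le0, \tag{6}$$

*where $H_{\mu_i}$ is conditional entropy. The left side does not depend on the choice of the $\phi_i$.*

*The same criterion holds if $\mathcal L$-theories are replaced by theories solvable on every ancestral set. If $P$ is rational, (i) holds and all the inequalities (6) are strict, then $P$ can be reproduced with no error.*

Condition (i) makes the marginal on each ancestral set factor over its families, and so implies all $d$-separations. Condition (ii) is the additional constraint. Its left side resembles the negative Bethe free energy of belief propagation [Yedidia et al., 2005].

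Finally, we ask what happens to irrational weights when no error is allowed. Say that $T$ *realizes* the weights $g$ if, for some encoding, its tables satisfy

$$k_i(y_i\mid y_{PA_i})=g_i(x_i\mid pa_i)\,s_i(y_i\mid x_i) \tag{7}$$

whenever each $y_j$ is a code of $x_j$. Regard $\mathbb R$ as a vector space over $\mathbb Q$, and replace the product in Eq. (4) by a tensor product:

$$\Delta_S(c)=\sum_{x_S}\bigotimes_{i\in S}g_i(x_i\mid pa_i)\ \in\ \mathbb R\otimes_{\mathbb Q}\cdots\otimes_{\mathbb Q}\mathbb R .$$

This is the invariant behind Dehn's (1903) theorem on tiling rectangles, applied to boxes with side lengths $g_i$. Their total volume is $Z_S(c)$.

**Theorem 4** *Real weights are realized by some $\mathcal L$-theory if and only if they are subnormalized and, for every $S\in\mathcal L$ and every setting $c$,*

$$Z_S(c)=1\ \Longrightarrow\ \Delta_S(c)=1\otimes\cdots\otimes1. \tag{8}$$

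### 3.1 EXAMPLES

**An inequality that $d$-separation misses.** Pearl and Dechter illustrate their result on the graph

$$X_1\to X_3\rightleftarrows X_4\leftarrow X_2 .$$

Every theory on this graph with a unique solution is solvable on all ancestral sets, so Theorem 3 applies. For positive $P$, condition (i) is equivalent to the two $d$-separations, $X_1\perp X_2$ and $X_1\perp X_2\mid X_3,X_4$.

Label two values of each variable $0$ and $1$. Let $(X_3,X_4)$ be uniform on $\{0,1\}^2$ under both $\mu_3$ and $\mu_4$, with $X_1=X_4$ under $\mu_3$ and $X_2=X_3$ under $\mu_4$. Both entropies in Eq. (6) equal $\log2$, and we obtain

$$\prod_{a,b\in\{0,1\}}P(X_3=b,X_4=a\mid X_1=a,X_2=b)\le 2^{-8}. \tag{9}$$

These events are those of the game "guess your neighbor's input" [Almeida et al., 2010].

Now let $X_1,X_2$ be independent fair bits. Let $X_3$ copy $X_2$ and $X_4$ copy $X_1$, each copy being correct independently with probability $p\in(1/2,1)$. Both $d$-separations hold, but the left side of Eq. (9) is $p^8>2^{-8}$. Thus Eq. (9) can distinguish this graph from the one with $X_1$ and $X_2$ exchanged, which has the same $d$-separations.

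**Rings.** On a directed cycle the inequalities reduce to one.

**Corollary 1** *Let $G$ be a directed cycle of length $n\ge3$, and let $\mathcal L=\{V\}$. A positive distribution is compatible if and only if it is proportional to $\prod_iA_i(x_{i-1},x_i)$, with $x_0=x_n$, for positive matrices $A_i$ such that the trace of $A_1\cdots A_n$ is at least its spectral radius.*

Take $x_i=\pm1$ and $P\propto\exp\sum_i(J_ix_{i-1}x_i+h_ix_i)$. The condition says that the determinant of the product is nonnegative, that is, $\prod_iJ_i\ge0$. So exactly the unfrustrated Ising rings are compatible.

Recoding is essential here. A permutation of two values has zero or two fixed points. In a theory with binary domains some node must therefore always ignore its parent, which forces some $J_i=0$.

**An arithmetic obstruction.** On $X_1\rightleftarrows X_2$ with three values each, let $p=(1,-1,0)^\top$, $q=(1,1,-2)^\top$, $A=pq^\top$ and $B=qp^\top$. As matrices indexed by $(x_1,x_2)$, put

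$$g_1=\tfrac13+\tfrac1{20}(A+\sqrt2B),\qquad g_2=\tfrac13+\tfrac1{20}(\sqrt2A-B),$$

where $\tfrac13$ is added to every entry. These are positive tables with $Z_V=1$, but

$$\Delta_V=1\otimes1+\tfrac3{100}\,(1\otimes\sqrt2-\sqrt2\otimes1)\ne1\otimes1 .$$

No finite theory with a unique solution realizes them, however large its domains.

## 4 PROOFS OF THE MAIN RESULTS

Three lemmas construct the theories. The first numbers the tuples of any relation by a sum of local terms. The second uses this numbering to turn one solution on average into exactly one solution. The third supplies the mass that subnormalized weights lack.

**Lemma 5** *Let $R$ be a nonempty subset of a product $A_1\times\dots\times A_r$ of finite sets. There are nonempty finite sets $B_j$, a finite abelian group $H$, and maps $\theta_j:A_j\times B_j\to H$ such that*

$$(a,b)\mapsto\sum_{j=1}^r\theta_j(a_j,b_j)$$

*is a bijection from $R\times B_1\times\dots\times B_r$ onto $H$.*

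**Proof:** For $r=1$, take $B_1$ to be a single point and $H=\mathbb Z_{|R|}$.

For $r>1$, let $\alpha$ range over the values of the last coordinate that occur in $R$, and let $R_\alpha\subseteq A_1\times\dots\times A_{r-1}$ be the corresponding fibers. Induction gives $H_\alpha$, $B_j^\alpha$ and $\theta_j^\alpha$ for each fiber. Bijectivity is preserved if we multiply both $B_j^\alpha$ and $H_\alpha$ by a cyclic group, let $\theta_j^\alpha$ copy the new coordinate, and let the other maps put zero there. Passing to common multiples, we may thus assume that $B_j^\alpha=B_j$ for all $\alpha$ and all $j<r$.

Let $K=\prod_\alpha H_\alpha$ and $m=\sum_\alpha|H_\alpha|$. Choose a bijection $\iota$ from $\{(\alpha,h):h\in H_\alpha\}$ onto $\mathbb Z_m$. Put $H=\mathbb Z_m\times K$ and $B_r=K$, and define

$$\theta_j(a_j,b_j)=\big(0,(\theta_j^\alpha(a_j,b_j))_\alpha\big)\quad(j<r),\qquad \theta_r(\alpha,\beta)=\big(\iota(\alpha,\beta_\alpha),\ \beta^{(\alpha)}\big).$$

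Here $\beta^{(\alpha)}$ is $\beta\in K$ with its coordinate $\alpha$ replaced by zero. On elements of $A_r$ that do not occur in $R$, let $\theta_r$ vanish.

Suppose the sum is to equal $(z,\kappa)$. The first coordinate forces $\alpha$ and $\beta_\alpha$. Coordinate $\alpha$ of $K$ then reads $\sum_{j<r}\theta_j^\alpha(a_j,b_j)=\kappa_\alpha$, which has exactly one solution with $(a_1,\dots,a_{r-1})\in R_\alpha$. Each remaining coordinate of $K$ forces the corresponding coordinate of $\beta$. Hence $(z,\kappa)$ has exactly one preimage. ∎

Call a theory *uniform* if each disturbance is uniformly distributed. As in Pearl and Dechter's counting argument, any rational tables are the tables of a uniform theory, which need not be solvable. To *pad* a theory is to replace it by one whose variables have extra coordinates, and whose tables are the old tables times the uniform distribution on those coordinates. Padding does not change the sums (4) formed from the tables.

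**Lemma 6** *Let $T$ be uniform, let $S$ be a loop, and suppose the tables of $T$ satisfy $Z_S(c)=1$. The variables in $S$ can be padded to give a uniform theory $T'$ on $G$ that is solvable*

*(a) on $S$ at $c$;*

*(b) on $S$ at every setting at which $T$ is;*

*(c) on every set $A\not\supseteq S$ on which $T$ is.*

**Proof:** Number the nodes of $S$ as $1,\dots,r$. Let the disturbance $v_j$ of node $j$ be uniform on $[N_j]=\{1,\dots,N_j\}$. The number of pairs $(x_S,v_S)$ that satisfy the equations of $S$ at $c$ is

$$\sum_{x_S}\prod_jN_jk_j(x_j\mid pa_j)=\prod_jN_j .$$

Let $a_j=(x_{PA_j\cap S},v_j)$, and let $R$ be the set of tuples $(a_1,\dots,a_r)$ arising from these pairs. Since $a_j$ and $c$ determine $x_j$, the pairs correspond one to one with the elements of $R$. Lemma 5 gives $B_j$, $\theta_j$ and a group $H$ of order $\prod_jN_j|B_j|$.

*Digits.* A finite abelian group has a subgroup of every order dividing its own. Choose a chain $H=H_0\supseteq\dots\supseteq H_r=\{0\}$ in which $H_j$ has index $N_j|B_j|$ in $H_{j-1}$. Choose coset representatives for $H_j$ in $H_{j-1}$ and identify them with $[N_j]\times B_j$. Every $z\in H$ is uniquely a sum of one representative from each level. Let $\rho_j(z)$ be the one from level $j$. It is uniform when $z$ is uniform. Moreover, for any constants $\kappa_j\in H$,

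$$z\mapsto\big(\rho_1(z+\kappa_1),\dots,\rho_r(z+\kappa_r)\big)\quad\text{is a bijection.} \tag{10}$$

To see this, take $z\ne z'$ and the least $j$ with $z-z'\notin H_j$. Then $z+\kappa_j$ and $z'+\kappa_j$ lie in one coset of $H_{j-1}$ but in different cosets of $H_j$, so their $j$th digits differ. The map is thus injective, and the two sides have equal size.

*The new equations.* Take a closed directed walk in $S$, of length $L$, that visits every node of $S$, and traverse it four times. Index the positions by $t=1,\dots,4L$, modulo $4L$. For each position, attach a register $y_t\in H$ to the variable visited there. Thus $y_{t-1}$ belongs to a parent of the owner of $y_t$. For each node $j$, fix a position $t_j\in\{1,\dots,L\}$ at which it is visited.

The new disturbance of $j$ consists of independent uniform elements of $H$: one element $\sigma_j$, and one element $\pi_t$ for each register that $j$ owns. Node $j$ computes

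$$(v_j,b_j)=\rho_j(y_{t_j-1}+\sigma_j),\qquad x_j=f_j(pa_j,v_j),$$

and sets its registers by

$$y_t=\pi_t+\begin{cases}y_{t-1}+\theta_j(a_j,b_j)&\text{if }t=t_j+L,\\ 0&\text{if }t=t_j+2L\text{ and a parent of }j\text{ outside }S\text{ disagrees with }c,\\ y_{t-1}&\text{otherwise.}\end{cases} \tag{11}$$

Nodes outside $S$ keep their equations and ignore the registers.

Fix any values of the parents of $j$. Then $\sigma_j$ makes $v_j$ uniform. The $\pi_t$ act as one-time pads, making the registers of $j$ jointly uniform and independent of $v_j$. So $T'$ is a padding of $T$. For the rest of the proof, fix all disturbances.

*Part (a).* At $c$ the middle case of Eq. (11) never occurs. Put $z=y_{4L}$. The first lap gives $(v_j,b_j)=\rho_j(z+\kappa_j)$, with constants $\kappa_j$ determined by the disturbances. Given $z$ and $x_S$, Eq. (11) determines the registers successively, and it returns to $y_{4L}=z$ exactly when

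$$\sum_j\theta_j(a_j,b_j)=-\sum_t\pi_t . \tag{12}$$

By (10), choosing $z$ is the same as choosing $(v_S,b_S)$. The equations for $x_S$ say that $(x_S,v_S)$ is one of the pairs counted above. The solutions of $T'$ therefore correspond to the elements of $R\times\prod_jB_j$ that satisfy Eq. (12). By Lemma 5 there is exactly one.

*Part (c).* Some node of $S$ lies outside $A$, so some register $y_{t^*}$ of the fourth lap is held fixed. Proceed from $t^*$ through the rest of the fourth lap and all of the first. Each register met is either held fixed or equal to its predecessor plus $\pi_t$. These registers are thus determined without reference to $x_A$, and so is $(v_j,b_j)$ for every $j\in A\cap S$.

The equations for $x_A$ are now those of $T$ with fixed disturbances, and they have one solution. Eq. (11) then determines the free registers among $y_{L+1},\dots,y_{t^*-1}$ in turn.

*Part (b).* A setting that agrees with $c$ on the parents of $S$ is covered by (a). At any other setting, some register $y_{t^*}$ of the third lap equals $\pi_{t^*}$. The setting alone decides which case of Eq. (11) applies in the third lap. The argument for (c) therefore applies, starting from $t^*$. ∎

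**Lemma 7** *Rational subnormalized weights are realized by an $\mathcal L$-theory.*

**Proof:** We first extend the weights to rational tables whose product sums to exactly one on each loop of $\mathcal L$.

Add a value $*$ to each $D_i$, and call the old values *regular*. If all parents of $i$ are regular, let $k_i$ equal $g_i$ on regular values and put the remaining mass on $*$. If some parent equals $*$, let $k_i$ put all its mass on $*$.

Next, for each $S\in\mathcal L$ and each regular assignment $c$ to the parents of $S$, add a *ring* of bits. Take a closed directed walk in $S$ that visits all of $S$, with positions $t$ modulo its length. Attach a bit $e_t=\pm1$ to the node $j$ at position $t$. Given $x_j$ and the parents of $j$, the bits of $j$ are independent, with probabilities

$$\tfrac12(1+\lambda_te_{t-1}e_t).$$

Here $\lambda_t=0$ unless $x_j=*$ and the parents of $j$ outside $S$ agree with $c$. In that case $\lambda_t=-Z_S(c)$ for $t=1$, and $\lambda_t=1$ for the other positions. Throughout this proof $Z$ refers to the weights $g$. Since $0\le Z_S(c)\le1$, we have defined rational tables on $G$.

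Fix $A\in\mathcal L$ and any setting in the enlarged domains. In the product of the tables over $A$, sum first over the bits.

- A ring with $S\not\subseteq A$ has a bit held fixed. Its free bits form Markov chains, so it contributes the factor $1$.
- A ring with $S\subseteq A$ contributes $1+\prod_t\lambda_t$, as expanding the product shows. This equals $1-Z_S(c)$ if $x_S$ is identically $*$ and the parents of $S$ equal $c$. Otherwise it equals $1$.

Now sum over $x_A$. The value $*$ propagates along arrows and $A$ is strongly connected, so a nonzero term has $x_A$ entirely regular or identically $*$. In the second case $\prod_{i\in A}k_i=1$. In that case each ring with $S\subsetneq A$ also contributes $1$, because $S$ has a parent in $A$ and this parent is not regular.

If the parents of $A$ have regular values $c$, the total is therefore $Z_A(c)+(1-Z_A(c))=1$. If one of them equals $*$, the total is $0+1=1$.

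Take a uniform theory with these tables, and treat the loops of $\mathcal L$ in order of nondecreasing size. For each loop $S$, apply Lemma 6 once for each of its current settings. Only variables in $S$ are padded during this stage, so the list of settings does not grow. By (a) and (b), the theory becomes solvable on $S$. By (c), it stays solvable on the earlier loops, none of which contains $S$. We end with an $\mathcal L$-theory.

Encode a regular value by appending uniformly random bits and registers. A node with a regular value has all its $\lambda_t=0$, so Eq. (7) holds. ∎

**Proof of Theorem 2:** *Sufficiency.* Let $g$ be subnormalized and satisfy Eq. (5). For $0<\delta<1$, choose rational weights with $(1-\delta)g_i\le g_i'\le g_i$. They are subnormalized, so Lemma 7 realizes them.

Consider any experiment and any codes for its setting. By Eqs. (2) and (7), each encoded outcome has between $(1-\delta)^n$ and $1$ times its target probability. The left side of Eq. (3) is therefore at most $2n\delta$. If $g$ is rational, take $g'=g$.

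*Necessity.* Suppose $T$ reproduces each of the $N$ experiments within $\varepsilon$, where $0<N\sqrt\varepsilon<1$. Its tables may depend on the codes in any way, and we must remove this dependence.

Independently for every $i$ and every $a\in D_i$, draw one code $Y_{i,a}$ from $s_i(\cdot\mid a)$. Define random weights

$$g_i^Y(x_i\mid pa_i)=\frac{k_i\big(Y_{i,x_i}\mid (Y_{j,x_j})_{j\in PA_i}\big)}{s_i(Y_{i,x_i}\mid x_i)} .$$

In the expectation of $\prod_{i\in S}g_i^Y$, the denominators cancel the probabilities of drawing the codes. Distinct values have disjoint sets of codes, so Eqs. (2) and (3) give

$$E\sum_{x_S}\Big|\prod_{i\in S}g_i^Y-Q(x_S)\Big|\le\varepsilon\quad\text{for each experiment }(S,c,Q), \tag{13}$$

$$E\sum_{x_S}\prod_{i\in S}g_i^Y\le1\quad\text{at each setting, if $S$ is a single node or $S\in\mathcal L$.} \tag{14}$$

Let $\Gamma$ be the event that all $N$ sums in Eq. (13) are at most $\sqrt\varepsilon$. By Markov's inequality, $\Pr(\Gamma)\ge1-N\sqrt\varepsilon$. Take geometric means,

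$$g_i=\exp E[\log g_i^Y\mid\Gamma],$$

with $\log0=-\infty$. Then $\prod_{i\in S}g_i$ is the geometric mean of $\prod_{i\in S}g_i^Y$ given $\Gamma$. In each experiment it therefore lies within $\sqrt\varepsilon$ of $Q(x_S)$.

A geometric mean is at most the arithmetic mean, so Eq. (14) gives $Z_S(c)\le(1-N\sqrt\varepsilon)^{-1}$ for single nodes and members of $\mathcal L$. In particular, the weights stay bounded as $\varepsilon\to0$. Any limit point is subnormalized and satisfies Eq. (5). ∎

**Proof of Theorem 3:** We use the standard Möbius expansion about a reference state. It writes each function as $h=\sum_{W\subseteq V}h^W$. The term $h^W$ depends only on $x_W$, is given by fixed integer combinations of values of $h$, and vanishes if $h$ does not depend on some variable in $W$.

Suppose $\sum_{i\in C}h_i(x_{F_i})=0$. Then $\sum_ih_i^W=0$ for every $W$, and all $\mu_i$ with $W\subseteq F_i$ have the same marginal on $W$. Hence $\sum_iE_{\mu_i}h_i=0$. So the left side of Eq. (6) does not depend on the factorization.

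*Necessity.* An $\mathcal L$-theory is solvable on all ancestral sets, so it suffices to treat theories of the latter kind. If such a theory reproduces $P$ within $\varepsilon$, it also reproduces the marginal of $P$ on each ancestral set $A$, regarded as an experiment with $A$ free.

Apply the necessity argument of Theorem 2 to these experiments, using Eq. (14) for single nodes only. We obtain weights with $\sum_{x_i}g_i\le1$ and $\prod_{i\in A}g_i=P(x_A)$ for every ancestral $A$. Taking ratios along a topological order of the components gives (i), with $\phi_i=g_i$.

By Gibbs' variational principle, every real function $\psi(x_i,pa_i)$ satisfies

$$\max_{\mu_i}\big(E_{\mu_i}\psi+H_{\mu_i}(X_i\mid PA_i)\big)=\max_{pa_i}\ \log\sum_{x_i}e^{\psi(x_i,pa_i)} . \tag{15}$$

With $\psi=\log g_i$, each summand in Eq. (6) is at most zero.

*Sufficiency.* For a component with one node, use $g_i=P(x_i\mid pa_i)$. Now fix $C\in\mathcal L$. For arbitrary real functions $\gamma_{ij}$ of $x_{F_i\cap F_j}$, with $i,j\in C$, put

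$$h_i=\sum_{j\in C}(\gamma_{ij}-\gamma_{ji}),\qquad M_i=\max_{pa_i}\ \log\sum_{x_i}\phi_ie^{h_i}.$$

Note that $\sum_ih_i=0$. By Eq. (15), $\sum_iM_i$ is the maximum, over unconstrained $(\mu_i)_{i\in C}$, of

$$\sum_{i\in C}\big(E_{\mu_i}(\log\phi_i+h_i)+H_{\mu_i}(X_i\mid PA_i)\big).$$

This expression is affine in $\gamma$, and it is continuous and concave in $\mu$, which ranges over a compact convex set. Its infimum over $\gamma$ is the left side of Eq. (6) if $\mu$ is locally consistent, and $-\infty$ otherwise. By the minimax theorem [Sion, 1958], $\inf_\gamma\sum_iM_i$ equals the largest left side of Eq. (6), which is at most zero.

Choose $\gamma$ with $\sum_iM_i\le\delta$, where $\delta>0$. Set $g_i=\phi_ie^{h_i-M_i}$, and multiply one of these weights by $\exp\sum_iM_i$. Then $\prod_{i\in C}g_i=P(x_C\mid pa_C)$ and $\sum_{x_i}g_i\le e^\delta$. A limit point as $\delta\to0$ has the same product, has $\sum_{x_i}g_i\le1$, and has $Z_C=1$. Theorem 2 now applies.

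Finally, let $P$ be rational and the inequalities strict. The Möbius expansion of $\log P(x_C\mid pa_C)$ provides rational $\phi_i$. The infimum above is negative, so we can choose $\gamma$ with all $e^{\gamma_{ij}}$ rational and $\sum_iM_i<0$. The resulting weights are rational and subnormalized, with no limit needed. ∎

**Proof of Theorem 4:** *Necessity.* Let $T$ realize $g$, and let $S$ be a single node or a member of $\mathcal L$. Fix codes for a setting $c$. Sum $\bigotimes_{i\in S}k_i$ over all $y_S$ whose coordinates are codes. By Eq. (7) and multilinearity, the result is $\Delta_S(c)$.

On the other hand, each $k_i$ is a sum of probabilities $\Pr(u_i)$. Expanding gives

$$\Delta_S(c)=\sum_{u_S}\nu(u_S)\bigotimes_{i\in S}\Pr(u_i),$$

where $\nu(u_S)\in\{0,1\}$ counts the solutions whose coordinates are all codes. Replacing tensor products by ordinary products gives $Z_S(c)=E\nu\le1$. If equality holds, then $\nu$ is identically $1$, and the right side is $1\otimes\dots\otimes1$.

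*Sufficiency.* For each $i$, choose a basis $1,\beta_1,\dots,\beta_d$ of the rational span of $1$ and the entries of $g_i$. For $\tau\in\mathbb R^d$, let $\ell_\tau:\mathbb R\to\mathbb R$ be a $\mathbb Q$-linear map that fixes $1$ and sends each $\beta_l$ to $\tau_l$. Put $g_i^\tau=\ell_\tau\circ g_i$. This is affine in $\tau$, equals $g_i$ at $\tau=\beta$, and is rational when $\tau$ is rational.

Choose such a parameter separately for each node. The resulting weights have three properties, whatever the choices.

- Zero entries remain zero.
- Sums $\sum_{x_i}g_i$ that equal $1$ remain equal to $1$, by linearity.
- Loop sums $Z_S(c)$ that equal $1$ remain equal to $1$. To see this, apply the chosen maps to the tensor factors in Eq. (8) and multiply.

All other requirements for nonnegativity and subnormalization are strict inequalities, finite in number. They persist when each parameter lies in a small enough box around its $\beta$. Choose these boxes with rational vertices.

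Then each $g_i$ is a convex combination $\sum_wp_i(w)g_i^w$ of the rational weights at the vertices $w$ of its box. Moreover, *every* selection of one vertex per node gives subnormalized weights.

Give each node $i$ a new parent $W_i$ that has no parents itself and ranges uniformly over the vertices of the box. Let node $i$ have weight $g_i^{w}$ when $W_i=w$. These weights are rational and subnormalized, and the loops are unchanged. Lemma 7 realizes them. Its construction attaches no bits or registers to $W_i$, which lies in no loop.

Delete the equation of $W_i$, and make $W_i$ an independent part of the disturbance of node $i$, with distribution $p_i$. The theory remains solvable on each loop of $\mathcal L$, since it was solvable at all values of the $W_i$. Averaging Eq. (7) over $W_i$ shows that it realizes $g$. ∎

**Proof of Corollary 1:** By Theorem 2, a compatible distribution has the stated product form. Given that form, let $M=A_1\cdots A_n$ have spectral radius $\varrho$.

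Suppose $P=\prod_ig_i$ with subnormalized weights, and view $g_i$ as a matrix indexed by $(x_{i-1},x_i)$. The matrix product $g_1\cdots g_n$ has trace $1$. It is substochastic, so its spectral radius is at most $1$.

Since $n\ge3$, the pairs $\{i-1,i\}$ are distinct, and the Möbius expansion gives $g_i/A_i=a_i(x_{i-1})b_i(x_i)$ with each $b_ia_{i+1}$ constant. Hence $g_1\cdots g_n$ is a positive multiple of a diagonal conjugate of $M$, and $\operatorname{tr}M\ge\varrho$.

Conversely, let $r_n$ be a positive eigenvector of $M$, and put $r_{i-1}=A_ir_i$, so that $r_0=\varrho r_n$. The functions

$$k_i(x_i\mid x_{i-1})=A_i(x_{i-1},x_i)\,\frac{r_i(x_i)}{r_{i-1}(x_{i-1})}$$

are tables, and $P=(\varrho/\operatorname{tr}M)\prod_ik_i$. If $\operatorname{tr}M\ge\varrho$, absorbing the constant into $k_1$ gives subnormalized weights. ∎

## 5 CONCLUSION

Up to recoding and arbitrarily small error, the empirical content of a finite $\mathcal L$-theory is a factorization together with a bound at each variable and on each loop of $\mathcal L$. The bounds add nothing on acyclic graphs. With feedback they can refute a graph that passes every independence test, as Eq. (9) shows, and a program that learns structure can check them by convex optimization without searching over equations.

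The results have four limits.

- The domains built in Lemmas 5 to 7 are very large, and we have not tried to minimize them.
- Our theories have unique solutions, but we do not claim that iterating their equations reaches those solutions.
- Dependent disturbances are not treated.
- We do not characterize, on general graphs, theories like Neal's, which have a unique solution although some ancestral subsystem does not.
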